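\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,enumerate}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\tr}{tr}

\title[Black-box lower bounds for irreducible infeasible subsystems]{Black-box
lower bounds for irreducible infeasible subsystems of semidefinite systems}
\author{Claude}
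\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  An irreducible infeasible subsystem (IIS) of a linear inequality system can
  be read off any vertex of the alternative polyhedron. Kellner, Pfetsch and
  Theobald showed that this fails for the extreme points of the alternative
  spectrahedron of a block semidefinite system, and that an IIS can be found
  greedily instead.

  We study procedures that access the system only by minimizing convex
  functions of their choice over the alternative spectrahedron, receiving an
  exact extreme point of the optimal set each time. For $k \ge 3$ blocks of
  any size $d \ge 2$, deterministic procedures need exactly $k$ such solves in
  the worst case, so the greedy method is optimal. Randomized procedures with
  linear objectives need at least $k/4$ solves. We also prove a simulation
  theorem: for systems with at most $r$ IISs and blocks of size at least
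  $\sqrt{10q+2r}$, the worst-case power of $q$ deterministic solves is that
  of $q$ yes/no feasibility tests. Hence polynomially many deterministic
  solves cannot approximate a smallest IIS within a factor $o(k/\log k)$,
  even on systems of polynomial dimensions.
\end{abstract}

\maketitle

\section{Introduction}

Infeasibility of a linear inequality system is commonly explained by an
irreducible infeasible subsystem (IIS), an inclusion-minimal set of
inequalities without a common solution; see the book~\cite{Chi}. By the
theorem of Gleeson and Ryan~\cite{GR}, the IISs are the supports of the
vertices of the alternative polyhedron. One linear program therefore yields an
IIS, whichever objective is used. The deletion filter of Chinneck and
Dravnieks~\cite{CD}, which tries to drop the constraints one at a time, needs
one feasibility test per constraint.

Kellner, Pfetsch and Theobald~\cite{KPT} extended this theory to semidefinite
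systems with $k$ blocks. They proved that every IIS is the block support of an
extreme point of the alternative spectrahedron, and gave two examples of
extreme points whose block support is not an IIS. For computing an IIS they
fall back on the greedy deletion of blocks. They ask whether a single
semidefinite program could suffice, and propose to minimize a sum of block
norms over the alternative spectrahedron. Heuer, Matter, Pfetsch and
Theobald~\cite{HMPT} later characterized, by a null space condition, when
minimizing the sum of the nuclear norms recovers all block-sparse positive
semidefinite solutions.

These results leave room for a substitute for the missing direction of the
Gleeson--Ryan theorem. Does some other convex objective always select an IIS?
If not, do a few adaptively reweighted or randomly chosen objectives suffice?
How much does an extreme point reveal about the IISs at all?

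In this article, we answer these questions for procedures that see the system
only through such optimization problems, which we call \emph{solves}
(Definition~\ref{def:solve}). Any finite convex function is allowed as an
objective, and the answer is an exact extreme point of the optimal set. The
objective may depend on all earlier answers, but not otherwise on the data. In
Section~\ref{sec:two} we show that the worst-case number of deterministic
solves needed for an IIS jumps from $1$ to exactly $k$ when the block size
goes from one to two ($k\ge3$, Theorem~\ref{thm:exact}). Randomized procedures
with linear objectives still need $k/4$ solves (Theorem~\ref{thm:random}).

Section~\ref{sec:simulation} contains our main result,
Theorem~\ref{thm:simulation}. If the blocks are large enough in terms of the
number of solves and of IISs, then each solve of a deterministic procedure can
be simulated by one yes/no question of the form ``is this subsystem
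infeasible?''. In the worst case, an exact optimal matrix thus carries one bit
of information about the IISs, and every deterministic lower bound for
feasibility tests becomes a lower bound for solves. We deduce bounds for
systems with a unique IIS and for approximating a smallest IIS
(Corollaries~\ref{cor:unique} and~\ref{cor:approx}).

The closest earlier lower bounds concern feasibility tests alone. In that
model the search for a minimal set is well understood; see
Junker~\cite{Jun}, Bradley and Manna~\cite{BM}, and~\cite{MJB}. Those bounds
do not by themselves apply to solves, as the linear case shows. The
NP-hardness of finding a smallest IIS~\cite{APT} is a statement of a different
kind, since our bounds are unconditional but black-box. Our deterministic
proofs construct resisting oracles in the tradition of Nemirovski and
Yudin~\cite{NY}. The form of Theorem~\ref{thm:simulation} is modelled on
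simulation theorems in communication complexity~\cite{RM}. The randomized
proof borrows from lower bounds for matrix-vector queries (see,
e.g.,~\cite{SER}) the idea that a random matrix stays random in the unobserved
directions.

\section{Block Systems and Solves}
\label{sec:model}

Throughout, $k \ge 3$ is the number of blocks, $d$ is their size, and
$D \define \binom{d+1}{2}$. Let $\B$ be the space of symmetric block-diagonal
matrices of this format, with inner product $X \bullet Y = \tr(XY)$ and
identity $\id$. We write $X_j$ for the $j$th block of $X$, padded with zeros,
so that $X = X_1 + \dots + X_k$. The notation $X_j \succ 0$ means that the
block itself is positive definite. The \emph{block support} of $X$ is
$\BS(X) \define \{j \in [k] : X_j \ne 0\}$. We put
$\B_J \define \{X : \BS(X) \subseteq J\}$ and $\B_j \define \B_{\{j\}}$. For a
subspace $U \subseteq \B$, let $U_j \define \{X_j : X \in U\}$.

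Given $A^0, \dots, A^m \in \B$, the system
$\Sigma : A(y) \define A^0 - \sum_i y_i A^i \succeq 0$ has the
\emph{alternative spectrahedron}
\[
  S(\Sigma) \define \{X \in \B : X \succeq 0,\ A^i \bullet X = 0 \text{ for }
  i \in [m],\ A^0 \bullet X = -1\}.
\]
A set $J \subseteq [k]$ is \emph{infeasible} if
$S(\Sigma) \cap \B_J \neq \emptyset$. By \cite[Proposition~2.1]{KPT}, this
means that for some $\varepsilon > 0$ the blocks of $A(y) + \varepsilon \id$
indexed by $J$ cannot all be made positive semidefinite. Let $\F(\Sigma)$ be
the family of infeasible sets. Its minimal members are the \emph{IISs}. We
denote by $\C(k,d)$ the class of systems for which $S(\Sigma)$ is nonempty and
bounded and, as assumed in~\cite{KPT}, no single block is infeasible.

\begin{definition}\label{def:solve}
  A \emph{solve} is a pair $(K,f)$ of a set $K \subseteq [k]$ and a convex
  function $f : \B \to \R$. An \emph{answer} to it is any extreme point of the
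  set of minimizers of $f$ on $S(\Sigma) \cap \B_K$.

  A (deterministic) \emph{procedure} knows $k$ and $d$. It chooses each solve,
  and finally its output, as an arbitrary function of the earlier answers.
  Each set $K$ must equal $[k]$ or contain the block support of an earlier
  answer, so that an answer exists. The output has to be correct for every
  possible sequence of answers.
\end{definition}

\begin{remark}\label{rem:model}
  For linear $f$, the answers are the optimal extreme points of the face
  $S(\Sigma) \cap \B_K$. Hence for $d = 1$ the solve $([k],0)$ finds an IIS,
  by~\cite{GR}.

  A \emph{test} of whether $J$ is infeasible costs one solve, with objective
  $\sum_{j \notin J} \tr X_j$. So optimizing over an arbitrary set $K$ costs
  at most one extra solve. The model also contains the block norm minimization
  of \cite[Section~5]{KPT}, trace minimization, and all schemes that reweight
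  the blocks according to earlier solutions. It does not contain programs in
  which the matrices $A^i$ enter in other ways than through the constraint
  $X \in S(\Sigma)$.
\end{remark}

Most of our hard systems have the following form. Let
\[
  \Delta \define \{X \in \B : X \succeq 0,\ \tr X = 1\}, \qquad
  \Delta_K \define \Delta \cap \B_K .
\]
For a subspace $L \subseteq \B$, let $\Sigma_L$ be a system in which
$A^0 = -\id$ and $A^1, \dots, A^m$ span $L^\perp$. Then
$S(\Sigma_L) = \Delta \cap L$. These systems have no borderline subsystems: if
$A(y) + \frac12 \id \succeq 0$ holds on some blocks, then $A(4y) \succeq \id$
holds on them.

We use two facts from convexity. First, a convex set that lies in none of
finitely many subspaces does not lie in their union. Second, optimality can be
certified by a single linear equation.

\begin{lemma}\label{lem:multiplier}
  Let the subspace $R \subseteq \B$ contain a relative interior point of
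  $\Delta_K$, and let $Z$ minimize the convex function $f : \B \to \R$ on
  $\Delta_K \cap R$. Then there is $N \in R^\perp$ such that $Z$ minimizes
  $f(X) - N \bullet X$ on $\Delta_K$. In particular, $Z$ minimizes $f$ on
  $\Delta_K \cap N^\perp$.
\end{lemma}

\begin{proof}
  Let $\pi$ be the orthogonal projection onto $R^\perp$. The function
  $v(Y) \define \min\{f(X) : X \in \Delta_K,\ \pi X = Y\}$ is finite and convex
  on $\pi(\Delta_K)$. The origin lies in the relative interior of this set, so
  $v$ has a subgradient $N \in R^\perp$ there
  \cite[Theorems~6.6 and~23.4]{Roc}. For $X \in \Delta_K$ we get
  $f(X) \ge v(\pi X) \ge v(0) + N \bullet X = f(Z) + N \bullet X$.
\end{proof}

\section{Blocks of Size Two}
\label{sec:two}

A lower bound for $d = 2$ holds for all $d \ge 2$, because additional
equations can confine each block to its upper left $2 \times 2$ corner. So let
$d = 2$. For $X \in \B$, let $a = a(X)$ and $b = b(X)$ be the vectors in
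$\R^k$ formed by the first and by the second diagonal entries of the blocks,
and put $\sigma = \sigma(X) \define \sum_j a_j$. Let $O^i \in \B_i$ have zero
diagonal and off-diagonal entries~$1$. The all-ones vector is denoted
by~$\one$.

\begin{example}\label{ex:base}
  The subspace $L^0 \define \{X \in \B : b = \sigma \one\}$ has codimension $k$
  and contains a positive definite matrix. Every $X \in \Delta \cap L^0$
  satisfies $b = \one/(k+1)$, so $[k]$ is the only IIS of $\Sigma_{L^0}$.
  Moreover, $L^0 \cap \B_i = \R O^i$ for all $i$.
\end{example}

We show that $k-1$ solves never suffice to confirm that this system is
irreducible.

\begin{theorem}\label{thm:exact}
  Let $k \ge 3$ and $d \ge 2$. The least number of solves with which a
  deterministic procedure can find an IIS of every system in $\C(k,d)$ is
  exactly $k$.
\end{theorem}

\begin{proof}
  The greedy method uses $k$ solves. It starts with $K = [k]$, and for
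  $j = 1, \dots, k$ it minimizes $\tr X_j$ on $S(\Sigma) \cap \B_K$ and removes
  $j$ from $K$ if the minimum is zero. The final set $K$ is an IIS.

  Now suppose that a correct procedure uses $k-1$ solves, and run it on
  $\Sigma_{L^0}$. Let $f_t$ be the objectives and $X^t$ the answers,
  $t \in [k-1]$. All answers have full block support, so all solves have
  $K = [k]$, and the output is $[k]$. We construct a reducible system for
  which the same answers are valid.

  \emph{Step 1: Enlarging $L^0$.} Lemma~\ref{lem:multiplier} gives a multiplier
  $N^t \in (L^0)^\perp$ for each solve. Since $L^0$ has codimension $k$, there
  is a subspace $L^1 \supset L^0$ of one dimension more that is orthogonal to
  all $N^t$. Each $X^t$ minimizes $f_t$ on $\Delta \cap L^1$. We can write
  \[
    L^1 = \{X \in \B : b - \sigma \one \in \R c\}
    \qquad\text{with}\quad \max_j c_j = 1 .
  \]
  The vector $z \define \one - c$ is nonnegative and has a zero entry. For each
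  $j$ with $z_j = 0$, consider the nonempty convex set
  \[
    \mathcal{Z}^j \define \{X \in \Delta : a_j = 0,\ b = \sigma z\}
    \subseteq L^1 .
  \]
  All its points have $X_j = 0$, and $\sigma$ and $b$ are constant on it. The
  linear space $\Lambda^j$ parallel to $\mathcal{Z}^j$ is therefore spanned by
  the diagonal matrices with $b = 0$ and $\sigma = a_j = 0$, together with the
  $O^i$ for $z_i > 0$. It consists of traceless matrices in $L^0$.

  \emph{Step 2: Choosing a block.} Let $U \subseteq L^0$ be the span of the
  answers and $U^\circ$ its traceless part, so that $\dim U^\circ \le k-2$. We
  claim that some $j$ with $z_j = 0$ satisfies
  \begin{equation}\label{eq:claim}
    \Lambda^j \not\subseteq U^\circ + \R O^i \qquad \text{for all } i \in [k].
  \end{equation}
  If $j$ is the only zero of $z$, then $\dim \Lambda^j = 2k-3 > k-1$, and
  \eqref{eq:claim} holds. If \eqref{eq:claim} failed for two zeros
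  $j \neq j'$, then $a(U^\circ)$ would contain the subspaces
  $\{\sigma = a_j = 0\}$ and $\{\sigma = a_{j'} = 0\}$ of $\R^k$. Their sum has
  dimension $k-1$, which is impossible. Fix $j$ as in the claim.

  \emph{Step 3: The new system.} Consider the set of minimizers of $f_t$ on
  $\Delta \cap L^1$. Let $\Phi^t$ be the linear span of its face that contains
  $X^t$ in the relative interior. If $Y \in \Phi^t \cap L^0$, then for small
  $\varepsilon$ both points $X^t \pm \varepsilon (Y - (\tr Y) X^t)$ minimize
  $f_t$ on $\Delta \cap L^0$. Since $X^t$ is an extreme minimizer there, it
  follows that $\Phi^t \cap L^0 = \R X^t$.

  Let $\Phi$ be one of the subspaces
  $\Phi^1, \dots, \Phi^{k-1}, \B_1, \dots, \B_k$. For some $i$ we have
  \[
    (U + \Phi) \cap L^0 = U + (\Phi \cap L^0) \subseteq U + \R O^i .
  \]
  Hence \eqref{eq:claim} implies $\mathcal{Z}^j \not\subseteq U + \Phi$. Choose
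  $Z \in \mathcal{Z}^j$ outside all these subspaces $U + \Phi$, and put
  $L \define U + \R Z$. Then $L \cap \Phi \subseteq U \cap \Phi \subseteq
  L^0 \cap \Phi$ for each $\Phi$.

  Taking $\Phi = \B_i$ shows that no single block of $\Sigma_L$ is infeasible,
  so $\Sigma_L \in \C(k,2)$. Since $X^t \in L \subseteq L^1$, the matrix $X^t$
  minimizes $f_t$ on $\Delta \cap L$. A segment of such minimizers with
  midpoint $X^t$ lies in $L \cap \Phi^t = \R X^t$, and so it is a single point.
  Thus all answers are valid for $\Sigma_L$, and the procedure outputs $[k]$.
  But $Z$ shows that $[k] \setminus \{j\}$ is infeasible, a contradiction.
\end{proof}

The system $\Sigma_L$ depends on the run, so this proof does not cover random
objectives. In a \emph{randomized procedure}, the solves and the output are
Borel functions of the earlier answers and of a random seed. Its success
probability has to be guaranteed for every system and every Borel rule for
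selecting the answers. We need a standard observation on adaptive
measurements.

\begin{lemma}\label{lem:shear}
  Suppose that $p$ linear functionals are evaluated successively at
  $x \in \R^n$, each chosen as a Borel function of the values obtained before.
  Let $e(x) \in \R^n$ be a Borel function of the $p$ values that lies in the
  kernel of all $p$ functionals. Then $x \mapsto x + e(x)$ is a bijection that
  preserves Lebesgue measure.
\end{lemma}

\begin{proof}
  The points $x \pm e(x)$ produce the same functionals and values as $x$, so
  $x \mapsto x - e(x)$ is the inverse map. For the measure we use induction on
  $p$, allowing any Euclidean affine space in place of $\R^n$. For $p = 0$ the
  map is a translation. For $p > 0$, each level set of the first functional is
  mapped to itself by a map of the same type with $p-1$ functionals, and
  Fubini's theorem applies.
\end{proof}

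\begin{theorem}\label{thm:random}
  Let $k \ge 3$ and $d \ge 2$. Suppose that a randomized procedure makes at
  most $q$ solves, all with linear objectives, and finds an IIS of every system
  in $\C(k,d)$ with probability at least $2/3$. Then $q \ge k/4$.
\end{theorem}

\begin{proof}
  We may assume that $d = 2$ and $q < k/2$. We identify a diagonal matrix
  $X \in \B$ with the pair $(a,b)$. For $G \in \R^{k \times k}$, let $\Sigma^G$
  be a system with
  \[
    S(\Sigma^G) = \{(a,b) \ge 0 : \sigma = 1,\ b = Ga\}.
  \]
  Fix $\varepsilon > 0$ and read indices modulo $k$. Let $Q_0$ be the box of
  matrices $G$ whose entries $G_{l+1,l}$, $l \in [k]$, lie in $(0,\varepsilon)$
  and whose other entries lie in $(1,2)$. For $i \in [k]$, define $Q_i$ in the
  same way, except that $G_{i+1,i} \in (-\varepsilon,0)$. All these boxes have
  the same volume.

  For $G \in Q_0$ we have $b > 0$ on $S(\Sigma^G)$, so the only IIS is $[k]$.
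  For $G \in Q_i$ we still have $b_j > 0$ for all $j \neq i+1$. If
  $l \notin \{i,i+1\}$, then some point $a$ between the unit vectors $e_i$ and
  $e_l$ satisfies $a_{i+1} = (Ga)_{i+1} = 0$. So the only IIS is
  $[k] \setminus \{i+1\}$. In both cases $\Sigma^G \in \C(k,2)$.

  On diagonal matrices, a linear objective has the form
  $\gamma^\top a + w^\top b$. Define its \emph{formal answer} to be
  $(e_l, Ge_l)$, where $l$ is the first index minimizing
  $(\gamma + G^\top w)_l$. If $Ge_l > 0$, this is a valid answer for $K = [k]$,
  and it has full block support. We use the rule that selects the formal answer
  in this case, and the lexicographically first minimizer otherwise.

  Fix the seed. For any $G \in \R^{k \times k}$, the \emph{formal run} feeds the
  procedure with formal answers, valid or not. Let $w^t$ and $l_t$ be the
  vectors and indices that occur in it. The formal run depends on $G$ only
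  through the adaptive linear measurements $G^\top w^t$ and $G e_{l_t}$. Let
  $\Pi$ be the orthogonal projection onto the orthogonal complement of all
  $w^t$. Call $i$ \emph{hidden} if it differs from all $l_t$ and
  $\lVert \Pi e_{i+1} \rVert^2 \ge 1/k$. We have
  \[
    \sum_{j=1}^k \bigl(1 - \lVert \Pi e_j \rVert^2\bigr) \le q
    \le (q+1)(1 - 1/k).
  \]
  Hence at most $q$ indices $j$ satisfy $\lVert \Pi e_j \rVert^2 < 1/k$, and at
  least $k - 2q$ indices are hidden.

  If $i$ is hidden, put
  \[
    \Theta_i(G) \define G - \varepsilon\, v\, e_i^\top, \qquad
    v \define \Pi e_{i+1} / \lVert \Pi e_{i+1} \rVert^2 ,
  \]
  and otherwise put $\Theta_i(G) \define G$. All measurements vanish on
  $v e_i^\top$. So $\Theta_i$ does not change the formal run, and it preserves
  volume by Lemma~\ref{lem:shear}. Moreover, $v_{i+1} = 1$ and
  $\lVert v \rVert \le \sqrt{k}$. Thus, for $G \in Q_0$ with $i$ hidden,
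  $\Theta_i(G)$ lies in $Q_i$ unless some entry $G_{ji}$ with $j \ne i+1$ is
  within $\varepsilon\sqrt{k}$ of $1$ or $2$. This exception affects a fraction
  of at most $2k^{3/2}\varepsilon$ of the box $Q_0$.

  Now draw the seed and, independently, a uniform $G \in Q_0$. Let $p_i$ be the
  probability that $i$ is hidden and the output is $[k]$. On $Q_0$ the formal
  run is the actual run, so $\sum_i p_i \ge \frac23 (k-2q)$. On $Q_i$, a formal
  run in which $i$ is hidden is also the actual run, and the output $[k]$ is
  wrong. Applying $\Theta_i$ for each seed therefore gives
  $p_i \le \frac13 + 2k^{3/2}\varepsilon$. Letting $\varepsilon \to 0$ yields
  $\frac23 (k-2q) \le \frac{k}{3}$, that is, $q \ge k/4$.
\end{proof}

\section{Simulation by Feasibility Tests}
\label{sec:simulation}

Call a family $\F$ of subsets of $[k]$ \emph{admissible} if it is nonempty,
closed under taking supersets, and all its members have at least two elements.
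The family $\F(\Sigma)$ is admissible for every $\Sigma \in \C(k,d)$. A
\emph{test procedure} is a decision tree that asks questions ``$J \in \F$?''.
By Remark~\ref{rem:model}, a test can be carried out by one solve. For
sufficiently large blocks the converse holds as well.

\begin{theorem}\label{thm:simulation}
  Let $q, r \ge 1$ and $D = \binom{d+1}{2} \ge 5q + r$. For every deterministic
  procedure $\mathsf{P}$ with at most $q$ solves there is a test procedure
  $\mathsf{P}'$ with at most $q$ tests that has the following property. For
  every admissible family $\F$ with at most $r$ minimal members there is a
  system $\Sigma \in \C(k,d)$ with $\F(\Sigma) = \F$ on which some run of
  $\mathsf{P}$ gives the same output as $\mathsf{P}'$ gives on $\F$.
\end{theorem}

Thus, if $\mathsf{P}$ correctly performs some task that depends only on the
family of IISs, on systems with at most $r$ IISs, then so does $\mathsf{P}'$.

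The test procedure invents answers for $\mathsf{P}$. It keeps the eventual
system $\Sigma_L$ between two subspaces, $U \subseteq L \subseteq T$. The
answers go into $U$, and the equations that certify them cut down $T$. The
difficulty is that linear combinations of answers must not create unwanted
infeasible sets, while the equations must not exclude any set that may still
turn out to be infeasible. The following notion deals with the first point.

\begin{definition}
  A sequence in $\B$ is \emph{triangular} if each of its elements $Y$ has a
  \emph{label} $J(Y) \in \F$ such that, for all $j \in J(Y)$, the block $Y_j$ is
  not in the span of the $j$th blocks of the preceding elements.
\end{definition}

Let $X \neq 0$ be a linear combination of a triangular sequence, and let $Y$ be
the last element with a nonzero coefficient. Then
\begin{equation}\label{eq:triangular}
  X_j \notin \operatorname{span}\{Y'_j : Y' \text{ precedes } Y\}
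  \qquad \text{for all } j \in J(Y).
\end{equation}
In particular $\BS(X) \supseteq J(Y)$, and so $\BS(X) \in \F$.

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
  \emph{The state.} Call a nonempty set $I \subseteq [k]$ \emph{open} if it is
  not contained in a set that has been tested with a negative result. Members
  of $\F$ always remain open. After $t$ solves, $\mathsf{P}'$ holds the
  following objects:
  \begin{enumerate}[(i)]
  \item a triangular sequence whose span $U$ contains all answers so far, and a
    subspace $T \supseteq U$;
  \item for every open set $I$, a \emph{witness} $W^I \in T \cap \B_I$ with
    $W^I_j \succ 0$ for all $j \in I$;
  \item subspaces $V_j \subseteq \B_j$ that contain the $j$th blocks of all
    witnesses.
  \end{enumerate}
  With $T^j \define T \cap \B_j$, they satisfy
  \begin{equation}\label{eq:dimensions}
    \dim U \le t+1, \qquad \dim V_j \le t+1, \qquad \dim T^j \ge D - 2t .
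  \end{equation}
  Initially the sequence consists of $\id$ with label $[k]$, and $T = \B$,
  $W^I = \sum_{j \in I} \id_j$, $V_j = \R\, \id_j$. The space $U$ will only grow
  and $T$ will only shrink.

  Let $(K,f)$ be the next solve. Since $t \le q-1$, we have
  $\dim T^j \ge 3t+6$. Earlier answers are nonzero elements of $U$, so
  $K \in \F$ by \eqref{eq:triangular}. Hence the witness $W^K$ exists, and a
  multiple of it lies in the relative interior of $\Delta_K$. Let $M$ be the
  set of minimizers of $f$ on $\Delta_K \cap T$, which is nonempty, compact and
  convex. The procedure $\mathsf{P}'$ tests the set
  \[
    J \define \{j \in [k] : X_j \notin U_j \text{ for some } X \in M\}.
  \]
  If the result is negative, it discards the witnesses of the subsets of $J$.
  We distinguish three cases below. Two of them end with the following
  operation.

  \emph{The closing step.} Suppose that $Z$ minimizes $f$ on $\Delta_K \cap T$,
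  that $J' \in \F$, and that
  \begin{equation}\label{eq:fresh}
    Z_j \notin U_j + V_j \qquad \text{for all } j \in J'.
  \end{equation}
  For $j \in J'$ choose $C_j \in \B_j$ orthogonal to $U_j + V_j$ with
  $C_j \bullet Z = 1$. Replace $T$ by the subspace of those $X \in T$ for which
  the numbers $C_j \bullet X$, $j \in J'$, are all equal. It still contains
  $U$, the witnesses and $Z$, and each $T^j$ loses at most one dimension. The
  minimizers of $f$ on the new set $\Delta_K \cap T$ form a compact convex set
  containing $Z$. So this set has an extreme point $Y$ at which the common value
  of the $C_j \bullet Y$ is nonzero. Then $Y_j \notin U_j$ for all $j \in J'$.
  Give $Y$ as the answer, and append it to the sequence with label $J'$.

  \emph{Case 1: $J \in \F$.} As $M$ is convex, there is $Z \in M$ with
  $Z_j \notin U_j$ for all $j \in J$. We perturb the witnesses to obtain
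  \eqref{eq:fresh}. For $j \in J$ we have $\dim T^j \ge (t+1) + (2t+3)$. So
  there is an injective linear map $\varphi_j : V_j \to T^j$ whose image meets
  $U_j + V_j + \R Z_j$ only in $0$. Replace every block $W^I_j$ by
  $W^I_j + \varphi_j(W^I_j)$, and $V_j$ by $\{E + \varphi_j(E) : E \in V_j\}$.
  If $\varphi_j$ is scaled to be small, then (ii) and (iii) are preserved.

  A relation $Z_j \in U_j + E + \varphi_j(E)$ forces $\varphi_j(E) = 0$, hence
  $E = 0$ and $Z_j \in U_j$, which is false. So \eqref{eq:fresh} now holds with
  $J' = J$, and we perform the closing step.

  \emph{Case 2: $J \notin \F$ and $M \cap U \neq \emptyset$.} Give an extreme
  point of $M \cap U$ as the answer, and change nothing else.

  \emph{Case 3: $J \notin \F$ and $M \cap U = \emptyset$.} Since $M$ is compact
  and convex, there is $H \in U^\perp$ with $H \bullet X > 0$ for all
  $X \in M$. We first move the witnesses into $H^\perp$.

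  For every $j \notin J$ choose $E_j \in T^j \setminus (U_j + V_j)$, so small
  that $W^I_j - (H \bullet W^I) E_j \succ 0$ for all open sets $I \ni j$. Add to
  $H$ an element of $\B_j$ orthogonal to $U_j + V_j$, so as to achieve
  $H \bullet E_j = 1$. This does not change the values of $H$ on $U$ or on the
  witnesses. It does not change them on $M$ either, because $X_j \in U_j$ for
  $X \in M$ and $j \notin J$. Every open set $I$ now contains some
  $j \notin J$. Pick one, and replace $W^I$ by $W^I - (H \bullet W^I) E_j$.
  Finally, replace $V_j$ by $V_j + \R E_j$ for all $j \notin J$.

  Let $R$ be the span of $U$ and all witnesses. Then
  $R \subseteq T \cap H^\perp$, so $R \cap M = \emptyset$. Therefore
  \[
    \Omega \define \Bigl\{X \in \Delta_K \cap T :
    f(X) < \min_{\Delta_K \cap R} f \Bigr\}
  \]
  is a nonempty, convex, relatively open subset of $\Delta_K \cap T$. As
  $W^K \in T$, the linear span of $\Omega$ is $T \cap \B_K$. This span contains
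  $T^j$ for $j \in K$, and $\dim T^j > 2t+3 \ge \dim(U_j + V_j)$. Hence some
  $Z' \in \Omega$ satisfies $Z'_j \notin U_j + V_j$ for all $j \in K$.

  Put $R' \define R + \R Z' \subseteq T$, and let $Z$ minimize $f$ on
  $\Delta_K \cap R'$. From $f(Z) \le f(Z')$ we get $Z \notin R$. Since
  $R_j \subseteq U_j + V_j$, it follows that \eqref{eq:fresh} holds with
  $J' = K$. Lemma~\ref{lem:multiplier} applies to $R'$, which contains $W^K$.
  It gives $N \in (R')^\perp$ such that $Z$ minimizes $f$ on
  $\Delta_K \cap N^\perp$. Replace $T$ by $T \cap N^\perp$, which contains $R'$,
  and perform the closing step with $J' = K$.

  In each case, $\dim U$ and $\dim V_j$ grow by at most one and $\dim T^j$ drops
  by at most two, so \eqref{eq:dimensions} is maintained. All choices depend on
  $\F$ only through the test results. When $\mathsf{P}$ stops, $\mathsf{P}'$
  copies its output. This defines a test procedure with at most $q$ tests.

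  \emph{The system.} Suppose that $\F$ has at most $r$ minimal members. They are
  all open, and we treat them one after another. When $I$ is treated, the
  sequence has at most $q + r$ elements, whereas
  $\dim T^j \ge D - 2q > q + r$. So we can perturb each block $W^I_j$,
  $j \in I$, by a small element of $T^j$, so that it remains positive definite
  and lies outside the span of the $j$th blocks of the sequence. We append the
  perturbed witness with label $I$.

  Let $L \subseteq T$ be the span of the final sequence. By
  \eqref{eq:triangular}, every point of $\Delta \cap L$ has its block support in
  $\F$. Conversely, every minimal member of $\F$ is the block support of an
  appended witness. Hence $\F(\Sigma_L) = \F$ and $\Sigma_L \in \C(k,d)$.

  \emph{Validity of the answers.} Consider one solve $(K,f)$, and let
  $\bar U \subseteq L \subseteq \bar T$ be the values of $U$ and $T$ just after
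  it was answered. In Cases~1 and~3, the answer lies in $L$ and is an extreme
  minimizer of $f$ on $\Delta_K \cap \bar T$. So it is also an extreme minimizer
  on the subset $\Delta_K \cap L$.

  In Case~2, the set of minimizers on $\Delta_K \cap L$ is $M \cap L$, since
  this set is nonempty. Let $X \in L \setminus \bar U$. The last element in the
  expansion of $X$ was appended after this solve. Its label belongs to $\F$,
  whereas $J$ does not, so the label contains some $j \notin J$. By
  \eqref{eq:triangular} we have $X_j \notin \bar U_j$, and thus $X \notin M$.
  Hence $M \cap L = M \cap \bar U$, and the answer is valid.
\end{proof}

\begin{remark}
  The lower bound in Theorem~\ref{thm:exact} and Theorem~\ref{thm:simulation}
  remain true if each answer is accompanied by a dual solution, that is, a
  multiplier $N \in L^\perp$ as in Lemma~\ref{lem:multiplier}. In the first
  proof, the $N^t$ are orthogonal to the final subspace $L$. In the second, one
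  applies the lemma to $\bar T$ and uses $\bar T^\perp \subseteq L^\perp$.
\end{remark}

Our first application concerns the setting of sparse recovery, in which a
single sparse support is to be identified.

\begin{corollary}\label{cor:unique}
  Let $2 \le s \le k$ and $D \ge 5q+1$. Suppose that a deterministic procedure
  with $q \ge 1$ solves finds the IIS of every system in $\C(k,d)$ whose only
  IIS has $s$ blocks. Then $q \ge \log_2 \binom{k}{s}$.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:simulation} with $r = 1$. The test procedure has at
  most $2^q$ leaves and must produce $\binom{k}{s}$ different outputs.
\end{proof}

For $s \le k/2$, this matches up to a constant factor the $O(s \log(k/s))$
tests of Junker's algorithm~\cite{Jun}. Next we consider the minimization of
the number of nonzero blocks, for which \cite[Section~5]{KPT} proposes a convex
surrogate.

\begin{corollary}\label{cor:approx}
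  Let $2 \le s \le u < k$ and $D \ge 6q+1$. Suppose that a deterministic
  procedure with $q \ge 1$ solves outputs an infeasible set of at most $u$
  blocks for every system in $\C(k,d)$ that has an IIS with $s$ blocks. Then
  \[
    q + 1 \;\ge\; \binom{k}{s} \Big/ \binom{u}{s}
    \;\ge\; \Bigl(\frac{k}{u}\Bigr)^{s}.
  \]
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:simulation} with $r = q+1$, and answer the test of $J$
  positively if and only if $|J| > u$. Among the tested sets and the output, at
  most $q+1$ have size at most $u$. If the first inequality fails, then some set
  $I$ of size $s$ is contained in none of these.

  Let $\F$ consist of the supersets of $I$ and of the positively tested sets.
  This family is admissible and consistent with the test results. It has at most
  $q+1$ minimal members, one of which is $I$. The output either has more than
  $u$ elements or does not belong to $\F$, a contradiction. The second
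  inequality holds because $(k-i)/(u-i) \ge k/u$ for $0 \le i < s$.
\end{proof}

\begin{example}
  Let $q = k^c$ for a fixed positive integer $c$, and let $k$ be large. Take
  $u = \lfloor k/2 \rfloor$, $s = \lfloor \log_2(q+1) \rfloor + 1$ and
  $d = \lceil \sqrt{12q+2}\, \rceil$. Consider any deterministic procedure with
  $q$ solves that always outputs an infeasible set. By
  Corollary~\ref{cor:approx}, on some system it outputs more than $k/2$ blocks,
  although there is an IIS with $O(\log k)$ blocks. The approximation factor is
  thus $\Omega(k/\log k)$, while the matrix size and the number of variables are
  polynomial in $k$.
\end{example}

\begin{remark}
  In Theorem~\ref{thm:simulation}, the block size has to grow with $q$. Indeed,
  $2kD$ solves determine the affine hull of $S(\Sigma)$, and hence $S(\Sigma)$
  itself. One repeatedly minimizes and maximizes a nonzero linear function
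  orthogonal to all directions and normals of the affine hull found so far,
  which yields a new direction or a new normal. So the conclusion of
  Corollary~\ref{cor:approx} for $u = s$ is false when
  $2kD \le q < \binom{k}{s} - 1$.
\end{remark}

\section{Perspectives and Open Problems}

Theorem~\ref{thm:random} is restricted to linear objectives, because a solve
can then be reduced to linear measurements of $G$. We do not know whether its
bound extends to all convex objectives, or whether
Theorem~\ref{thm:simulation} has a randomized version.

Our hard systems have real data, with no bound on their encoding length or
conditioning, and the answers are exact. It would be interesting to determine
the number of solves in terms of a condition number. One may also ask whether
Corollary~\ref{cor:unique} already holds for blocks of size two, up to a
constant factor.

\section{Conclusions}

Among deterministic procedures that only optimize over the alternative
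spectrahedron, the greedy method of~\cite{KPT} uses the least possible
worst-case number of solves as soon as the blocks have size two. For
sufficiently large blocks, such a solve is in the worst case worth exactly one
feasibility test. Any general improvement must therefore use randomization or
access the matrices of the system in some other way, and with linear objectives
randomization saves at most a factor of four.

\end{document}
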